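# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR TWO-TIME-SCALE ANNEALING RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the global convergence theorem of Zhang and Hu (2017) for TS-MARS, a random search algorithm for black-box optimization over a box. The theorem is false as stated, even for a concave quadratic objective. Under its original assumptions, with step sizes below one and a nondegenerate initialization, we prove that almost surely the sampling distribution converges to the optimizer if and only if the effective step sizes have an infinite sum. The proof uses two scalar averaging recursions and one martingale. It recovers the original conclusion under an additional cooling condition, which is the weakest possible condition on a deterministic schedule. It also recovers that conclusion with no additional assumption for a variant that draws several samples per iteration.

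## 1 INTRODUCTION

The problem addressed in this paper is to find

$$x^*\in\arg\max_{x\in\mathbb X}H(x),\tag{1}$$

where $\mathbb X\subset\mathbb R^d$ is a compact box with nonempty interior and $H$ is bounded and measurable. The maximizer $x^*$ is unique, a number $H^*\ge H(x^*)$ is given, and $H$ can be accessed only through its values.

Model-based methods approach (1) by repeatedly sampling from a distribution and refitting it to the better samples. The cross-entropy method (Rubinstein and Kroese 2004) and model reference adaptive search (Hu, Fu, and Marcus 2007) are of this kind. So is Model-based Annealing Random Search (MARS) of Hu and Hu (2011), which approximates the Boltzmann sampling scheme of Romeijn and Smith (1994). Two-time-scale methods in this class were developed by Zhou, Bhatnagar, and Chen (2014) and Joseph and Bhatnagar (2016). Zhang and Hu (2017) introduced TS-MARS, which draws one sample per iteration. Their Theorem 1 asserts that, under assumptions A1–A4 below, the first two moments of the sampling distribution converge with probability one (w.p.1) to those of the point mass at $x^*$. A related algorithm for noisy objectives appears in Zhang and Hu (2019). We have seen only the abstract of that paper and make no claim about it.

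**The theorem of Zhang and Hu (2017) is false as stated, so we cannot give a proof of it in its original form.** At temperature $T_k$, the fast recursion of TS-MARS multiplies its step size $\beta_k$ by the weight $w_k=e^{(H(X_k)-H^*)/T_k}$ of the sample $X_k$. The assumptions allow the products $\beta_kw_k$ to be summable, and the recursion then stalls. This happens w.p.1 on all four benchmarks of that paper with the step sizes reported there.

We show that this is the only obstruction. Under A1–A4 and the conventions of Section 2.1, the asserted convergence holds, up to a null set, exactly on the event $\{\sum_k\beta_kw_k=\infty\}$. The result therefore covers every case in that setting in which the original conclusion is true. The original argument uses interpolated processes, limiting ODEs, and a convergence theorem of Evans and Weber (1986). Ours follows the mean squared distance to $x^*$ and needs only the almost sure convergence of $L^2$-bounded martingales (Williams 1991, Section 12.1).

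Several ingredients are known. The comparison in Lemma 3 is Laplace's method (Hwang 1980), arranged much as in Lemma 2 of Zhang and Hu (2017). Absorbing the tail of a martingale into the iterate is a standard device of stochastic approximation (Kushner and Yin 1997). Fornasier, Klock, and Riedl (2024) use the mean squared distance to the optimizer to analyze consensus-based optimization. Our cooling condition resembles that of Hajek (1988) for simulated annealing.

Section 2 describes the algorithm. Section 3 proves the corrected theorem and gives two ways to restore the original conclusion. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 THE TWO-TIME-SCALE MARS ALGORITHM

Let $\Gamma(x)=(x_1,\dots,x_d,x_1^2,\dots,x_d^2)^T$. For $u=(u^{(1)},u^{(2)})\in\mathbb R^{2d}$, put $s_i(u)=u_i^{(2)}-(u_i^{(1)})^2$. We call $u$ a *moment vector* if $s_i(u)\ge0$ for all $i$. Each $s_i$ is concave, so the moment vectors form a convex set, and this set contains $\Gamma(\mathbb X)$.

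The state of TS-MARS consists of two moment vectors $U_k,\eta_k$ and a temperature $T_k$. Its sampling density $f_k$ is the normal density with independent coordinates, means $\mu_{k,i}=\eta^{(1)}_{k,i}$, and variances $\sigma_{k,i}^2=s_i(\eta_k)$.

### 2.1 Algorithm Description

**Two-time-scale Model-based Annealing Random Search (TS-MARS)**

**Step 0:** Choose $T_0>0$, $\eta_0$, $U_0$, and sequences $\{\alpha_k\},\{\beta_k\},\{\lambda_k\}$. Let $k=0$.

**Step 1:** Draw $X_k$ from $f_k$ and compute $w_k=e^{(H(X_k)-H^*)/T_k}$.

**Step 2:** With $\gamma_k=\beta_kw_k$, set
$$U_{k+1}=(1-\gamma_k)U_k+\gamma_k\Gamma(X_k).\tag{2}$$

**Step 3:** Set
$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_kU_{k+1}.\tag{3}$$

**Step 4:** Set $T_{k+1}=(1-\lambda_k)T_k$, increase $k$ by one, and return to Step 1.

The original description leaves some details implicit. We fix them by the following conventions, which hold throughout.

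- The step sizes $\alpha_k,\beta_k$ are deterministic and lie in $(0,1)$. Thus (2) and (3) are convex combinations, as the original analysis also presumes.
- The initial values are deterministic (otherwise, condition on them). The initial variances are positive, and $U_0$ is a moment vector different from $\Gamma(x^*)$. The condition $U_0\ne\Gamma(x^*)$ is used only to prove nonconvergence.
- A draw outside $\mathbb X$ receives weight $w_k=0$. Section 3.1 shows that nothing changes if the distribution is restricted to $\mathbb X$ instead.

We allow $\lambda_k$ to depend on $X_0,\dots,X_k$, as it does in the original experiments. Conditions involving $\lambda_k$ or $T_k$ are then understood w.p.1, and constants in $O(\cdot)$ may be random.

## 3 GLOBAL CONVERGENCE OF TS-MARS

Let $\mathfrak F_k=\sigma\{X_0,\dots,X_{k-1}\}$, so that $f_k$ and $T_k$ are $\mathfrak F_k$-measurable. Write $v$ for Lebesgue measure, $R$ for the squared diameter of $\mathbb X$, and
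$$P_k=\prod_{j<k}(1-\alpha_j).$$
Let $D_k=\|X_k-x^*\|^2$ if $X_k\in\mathbb X$, and $D_k=0$ otherwise. The letter $C$ denotes positive constants that depend only on $\mathbb X$, $\eta_0$, and $U_0$. The assumptions are those of Zhang and Hu (2017).

**Assumptions:**

**A1.** $v(\{x\in\mathbb X:H(x)\ge h\})>0$ for every $h<H(x^*)$.

**A2.** $\sup_{x\in A_\delta}H(x)<H(x^*)$ for every $\delta>0$, where $A_\delta=\{x\in\mathbb X:\|x-x^*\|\ge\delta\}$.

**A3.** $\sum_k\alpha_k=\sum_k\beta_k=\infty$, $\sum_k(\alpha_k^2+\beta_k^2)<\infty$, and $\lambda_k\in(0,1)$.

**A4.** $\alpha_k=o(\lambda_k)$ and $\lambda_k=o(\beta_k)$.

We begin with a deterministic fact about averaging.

**Lemma 1** Let $a_k\in[0,1]$ with $\sum_ka_k=\infty$, and let $b_k\to0$. If $y_{k+1}\le(1-a_k)y_k+a_kb_k$ for all large $k$, then $\limsup_k y_k\le0$.

*Proof.* For each $b>0$ and all large $k$, we have $(y_{k+1}-b)^+\le(1-a_k)(y_k-b)^+$. Since $\sum_ka_k=\infty$, it follows that $(y_k-b)^+\to0$. $\square$

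The next lemma shows that the temperature falls much faster than the sampling density can concentrate.

**Lemma 2** If A3 and A4 hold, then $P_k\to0$, $T_k=O(P_k^p)$ for every $p\ge1$, and
$$\exp(-CP_k^{-2})\le f_k(x)\le CP_k^{-2d}\qquad\text{for all }x\in\mathbb X\text{ and all }k.\tag{4}$$
In particular, $T_k\to0$ and $T_kP_k^{-2}\to0$.

*Proof.* We have $P_k\to0$ because $\sum_k\alpha_k=\infty$. For large $j$, A4 and Bernoulli's inequality give $1-\lambda_j\le1-p\alpha_j\le(1-\alpha_j)^p$. Hence $T_k=O(P_k^p)$.

Each $U_k$ is a convex combination of $U_0$ and points of $\Gamma(\mathbb X)$. So $U_k$ and $\eta_k$ are bounded by $C$, and $s_i(U_k)\ge0$. Concavity of $s_i$ and (3) give $\sigma^2_{k+1,i}\ge(1-\alpha_k)\sigma^2_{k,i}$. Therefore
$$|\mu_{k,i}|\le C,\qquad P_k\sigma_{0,i}^2\le\sigma_{k,i}^2\le C.\tag{5}$$
Substituting (5) into the normal density gives $\exp(-C/P_k)\le f_k\le CP_k^{-d/2}$ on $\mathbb X$, which implies (4). $\square$

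As a consequence, the weighted samples are eventually close to $x^*$ on average.

**Lemma 3** If A1–A4 hold and $\varepsilon>0$, then w.p.1, $E[w_k(D_k-\varepsilon)\mid\mathfrak F_k]\le0$ for all large $k$.

*Proof.* Let $\delta=\sqrt{\varepsilon/2}$. By A2, there are numbers $h<h'<H(x^*)$ with $H\le h$ on $A_\delta$. The set $B=\{x\in\mathbb X:H(x)\ge h'\}$ is disjoint from $A_\delta$, and $v(B)>0$ by A1. On $\mathbb X$, the function $\|x-x^*\|^2-\varepsilon$ is at most $R$ on $A_\delta$, at most $-\varepsilon/2$ on $B$, and negative elsewhere. By (4),
$$\int_{\mathbb X}\big(\|x-x^*\|^2-\varepsilon\big)e^{H(x)/T_k}f_k(x)\,dx\le R\,e^{h/T_k}-\frac\varepsilon2\,v(B)\,e^{(h'-CT_kP_k^{-2})/T_k}.$$
The right side is eventually negative, because $T_k\to0$ and $T_kP_k^{-2}\to0$. Multiplying by $e^{-H^*/T_k}$ gives the claim. $\square$

We can now prove the main result.

**Theorem 1** Assume A1–A4 and the conventions of Section 2.1. Then w.p.1,
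$$\eta_k\to\Gamma(x^*)\quad\text{if and only if}\quad\sum_k\beta_kw_k=\infty.$$

*Proof.* Define the affine function
$$\ell(u)=\sum_{i=1}^d\big(u_i^{(2)}-2x_i^*u_i^{(1)}+(x_i^*)^2\big)=\|u^{(1)}-x^*\|^2+\sum_{i=1}^ds_i(u),$$
and put $u_k=\ell(U_k)$ and $e_k=\ell(\eta_k)$. The second expression shows that $u_k,e_k\ge0$, that $u_0,e_0>0$, and that $\eta_k\to\Gamma(x^*)$ exactly when $e_k\to0$. Since $\ell(\Gamma(x))=\|x-x^*\|^2$, applying $\ell$ to (2) and (3) gives
$$u_{k+1}=(1-\gamma_k)u_k+\gamma_kD_k,\qquad e_{k+1}=(1-\alpha_k)e_k+\alpha_ku_{k+1}.\tag{6}$$

*Necessity.* Suppose $\sum_k\gamma_k<\infty$. Since every $\gamma_k<1$, the number $c=u_0\prod_k(1-\gamma_k)$ is positive. By (6), $u_k\ge c$ and $e_k\ge\min(e_0,c)$ for all $k$. Thus $e_k\not\to0$.

*Sufficiency.* Fix $\varepsilon>0$ and let
$$\xi_k=\gamma_k(D_k-\varepsilon)-E[\gamma_k(D_k-\varepsilon)\mid\mathfrak F_k].$$
These are martingale differences, and $\sum_kE\xi_k^2\le(R+\varepsilon)^2E\sum_k\gamma_k^2<\infty$ because $\gamma_k\le\beta_k$. So w.p.1 the tails $r_k=\sum_{j\ge k}\xi_j$ exist and tend to zero. By (6) and Lemma 3, for all large $k$,
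$$u_{k+1}-\varepsilon\le(1-\gamma_k)(u_k-\varepsilon)+\xi_k.$$
Add $r_{k+1}$ to both sides and write $y_k=u_k-\varepsilon+r_k$. This gives
$$y_{k+1}\le(1-\gamma_k)y_k+\gamma_kr_k.$$
On the event $\{\sum_k\gamma_k=\infty\}$, Lemma 1 now yields $\limsup_ku_k\le\varepsilon$. Taking $\varepsilon=1,1/2,1/3,\dots$ shows that $u_k\to0$ w.p.1 on this event. Lemma 1, applied to the second recursion in (6), then gives $e_k\to0$. $\square$

The proof uses neither $\lambda_k=o(\beta_k)$ nor $\sum_k\alpha_k^2<\infty$.

To apply the criterion, let $z_k=E[w_k\mid\mathfrak F_k]$. The partial sums of $\sum_k\beta_k(w_k-z_k)$ form an $L^2$-bounded martingale, so w.p.1,
$$\sum_k\beta_kw_k=\infty\iff\sum_k\beta_kz_k=\infty.\tag{7}$$
The original conclusion can therefore be restored by cooling slowly enough. Write $\Delta=H^*-H(x^*)\ge0$ and consider the following condition.

**A5.** There is a constant $c>\Delta$ such that $\sum_k\beta_ke^{-c/T_k}=\infty$.

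**Corollary 1** If A1–A5 hold, then $\eta_k\to\Gamma(x^*)$ w.p.1.

*Proof.* Choose $c'\in(\Delta,c)$ and let $B=\{x\in\mathbb X:H(x)\ge H^*-c'\}$. Then $v(B)>0$ by A1. By Lemma 2, for all large $k$,
$$z_k\ge v(B)\,e^{-(c'+CT_kP_k^{-2})/T_k}\ge e^{-c/T_k}.$$
The claim follows from A5, (7), and Theorem 1. $\square$

Assumptions A3–A5 are compatible. With $n=k+16$, take
$$\beta_k=n^{-2/3},\qquad T_k=(\ln n)^{-1/2},\qquad\alpha_k=(n\ln n\,\ln\ln n)^{-1}.$$
Then $\lambda_k\sim(2n\ln n)^{-1}$, and A3–A5 hold for every $\Delta$.

Alternatively, one can keep the assumptions and change the algorithm. In the *waiting variant*, iteration $k$ repeats Steps 1 and 2 with $f_k$, $T_k$, and $\beta_k$ fixed, updating $U$ after each draw. Once the weights drawn in that iteration total at least one, it performs Steps 3 and 4 with the current $U$.

**Corollary 2** If A1–A4 hold, then the waiting variant satisfies $\eta_k\to\Gamma(x^*)$ w.p.1.

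*Proof.* Given the state at the start of an iteration, its weights are i.i.d. in $[0,1]$ with positive mean. So every iteration ends w.p.1, with total weight in $[1,2)$. Number all draws consecutively by $n$, and let $k(n)$ be the iteration containing draw $n$. Then $k(n)$ is determined by the earlier draws and tends to infinity. The effective step sizes $\gamma_n=\beta_{k(n)}w_n$ satisfy
$$\sum_n\gamma_n\ge\sum_k\beta_k=\infty,\qquad\sum_n\gamma_n^2\le2\sum_k\beta_k^2<\infty.$$
Since $U$ remains a convex combination of $U_0$ and points of $\Gamma(\mathbb X)$, Lemma 2 holds unchanged. Hence Lemma 3 holds for every draw in all sufficiently late iterations. The sufficiency argument of Theorem 1, indexed by $n$, gives $u_n\to0$, and Lemma 1 gives $e_k\to0$. $\square$

The price of this variant is that an iteration may require very many function evaluations.

### 3.1 Sampling Distributions Restricted to the Box

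Zhang and Hu (2017) use normal densities in their algorithm, but define their exponential family on $\mathbb X$:
$$f_\theta(x)=e^{\theta^T\Gamma(x)-K(\theta)},\qquad K(\theta)=\ln\int_{\mathbb X}e^{\theta^T\Gamma(x)}dx,\qquad\theta\in\mathbb R^{2d}.$$
This suggests two other readings of Step 1, each with $f_k=f_{\theta_k}$.

(i) The normal distribution is conditioned on $\mathbb X$. Then $\theta_k=(\mu_k/\sigma_k^2,\,-1/(2\sigma_k^2))$, componentwise.

(ii) The moments are matched exactly, so that $\nabla K(\theta_k)=\eta_k$. Here $\eta_0=\nabla K(\theta_0)$, and $U_0$ is taken in the convex hull $M$ of $\Gamma(\mathbb X)$.

All results of this paper hold under both readings. Our proofs use the form of $f_k$ only through (4), so we verify that bound.

Let $t=\|\theta\|$ and $S=\max_{x\in\mathbb X}\theta^T\Gamma(x)$. The points of the box within distance $1/(1+t)$ of a point attaining $S$ have volume at least $C^{-1}(1+t)^{-d}$. Since $\Gamma$ is Lipschitz on $\mathbb X$, we have $\theta^T\Gamma\ge S-C$ at these points. Thus
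$$S-C-d\ln(1+t)\le K(\theta)\le S+C,\tag{8}$$
and so $e^{-C(1+t)}\le f_\theta\le C(1+t)^d$ on $\mathbb X$. It remains to show that $\|\theta_k\|\le CP_k^{-2}$. Under (i), this follows from (5).

For (ii), we use the standard fact that, for a minimal exponential family with finite $K$ everywhere, $\nabla K$ is a bijection onto the interior of the convex support (Brown 1986, Theorem 3.6). Here the convex support is $M$, so $M$ contains a ball of some radius $\rho>0$ about $\eta_0$. By (3), $\eta_k\in P_k\eta_0+(1-P_k)M$. Hence $M$ contains the ball of radius $\rho P_k$ about $\eta_k$, and $\theta_k$ is well defined.

Taking $\theta=\theta_k$, we obtain $\theta^T\eta_k\le S-\rho P_kt$. Convexity of $K$, (8), and $\ln(1+t)\le\sqrt t$ now give
$$K(0)\ge K(\theta)-\theta^T\eta_k\ge\rho P_kt-C-d\sqrt t.$$
Therefore $t\le CP_k^{-2}$, as required.

## 4 EXAMPLES OF NONCONVERGENCE

Our first example refutes the original theorem without using Section 3. It does not depend on how the samples are drawn.

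**Example 1** Let $\mathbb X=[-1,1]$, $H(x)=-x^2$, $H^*=1$, $T_0=1$, and $U_0=\eta_0=(0,1/4)$. Take
$$\alpha_k=(k+2)^{-1},\qquad\lambda_k=(k+2)^{-3/4},\qquad\beta_k=(k+2)^{-2/3}.$$
Then A1–A4 hold. We have $w_k\le e^{-1/T_k}\le T_k$, and $T_k\le\exp(-\sum_{j<k}\lambda_j)$ is summable. By (2), on every sample path and for all $k$,
$$U_k^{(2)}\ge c:=\tfrac14\prod_j(1-\beta_jT_j)>0.$$
By (3), $\eta_k^{(2)}\ge c$ as well, whereas $\Gamma(x^*)=(0,0)$.

The error in the original argument lies in its Lemma 3, which asserts that $U_k$ tracks the mean of $\Gamma$ under the density proportional to $e^{H/T_k}f_k$. That proof freezes the temperature at a positive value, where the limiting ODE contracts at a positive rate. In the algorithm the rate is $z_k$, which can vanish too quickly as $T_k\to0$. In Example 1, the tracked mean converges to $\Gamma(x^*)$ by our Lemma 3, but $U_k$ does not.

The failure persists when the upper bound $H^*$ is exact, and it occurs for all the usual power-law step sizes.

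**Proposition 1** Assume A1–A4 and $\liminf_kk\alpha_k>0$. Suppose that $H(x)\le H^*-c\|x-x^*\|^r$ on $\mathbb X$ for some $c,r>0$, as is always the case when $\Delta>0$. Then w.p.1, $\eta_k$ does not converge to $\Gamma(x^*)$.

*Proof.* By Lemma 2, for every $q>0$,
$$z_k\le CP_k^{-2d}\int_{\mathbb R^d}e^{-c\|y\|^r/T_k}dy=O\big(P_k^{-2d}T_k^{d/r}\big)=O(P_k^q).$$
The condition on $\alpha_k$ gives $P_k=O(k^{-a})$ for some $a>0$. Taking $q=2/a$ shows that $\sum_kz_k<\infty$. Now apply (7) and Theorem 1. $\square$

**Example 2** The weighted sphere, Griewank, trigonometric, and Levy functions of Zhang and Hu (2017) all satisfy
$$H(x)\le H(x^*)-\|x-x^*\|^2/4000.$$
The experiments there use $\alpha_k=20/(k+500)^{0.8}$ and $\beta_k=5/(k+500)^{0.51}$. Their adaptive $\lambda_k$ lies between two positive multiples of $k^{-0.79}$ for $k\ge1$, because $H$ is bounded. So Proposition 1 applies to all four functions, for every valid $H^*$ and every initialization allowed by our conventions. This does not contradict the reported plots, which show the best function value found in finitely many iterations.

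Finally, we show that A5 cannot be weakened.

**Proposition 2** Fix $\Delta\ge0$ and deterministic schedules that satisfy A3 and A4 but not A5. Then there is a continuous $H$ satisfying A1, A2, and $H^*-H(x^*)=\Delta$ for which, w.p.1, $\eta_k$ does not converge to $\Gamma(x^*)$.

*Proof.* Choose $x^*\in\mathbb X$ with $\Gamma(x^*)\ne U_0$. Since A5 fails, there are integers $n_1<n_2<\cdots$ such that
$$\sum_{k\ge n_j}\beta_ke^{-(\Delta+1/j)/T_k}\le2^{-j}.$$
The bound (4) does not depend on $H$. We can therefore choose radii $\rho_j$, strictly decreasing to zero, such that for every $H$ and every $k<n_{j+1}$,
$$P\big(X_k\in\mathbb X,\ \|X_k-x^*\|\le\rho_j\big)\le2^{-k}.$$
Let $g$ be continuous and nondecreasing on $[0,\infty)$, with $g(0)=0$ and $g(\rho_j)=1/j$. Then
$$H(x)=H^*-\Delta-g(\|x-x^*\|)$$
satisfies A1 and A2. For $n_j\le k<n_{j+1}$, we have $Ew_k\le2^{-k}+e^{-(\Delta+1/j)/T_k}$. Hence $E\sum_k\beta_kw_k<\infty$, and Theorem 1 gives the claim. $\square$

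## 5 CONCLUSIONS

Assumptions A1–A4 do not imply the global convergence of TS-MARS. Under these assumptions and the conventions of Section 2.1, convergence is almost surely equivalent to $\sum_k\beta_kw_k=\infty$, and the proof reduces to the two scalar recursions (6). For deterministic schedules and a given gap $\Delta$, convergence holds for every admissible objective exactly when A5 holds. The waiting variant converges under A1–A4 alone, but gives up the use of a single sample per iteration.
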